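# Locating the Stability Threshold of Implicit Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *implicit Q-learning* (IQL), an offline reinforcement learning algorithm that replaces the maximum over actions with an upper expectile of the observed action values. Earlier analyses assume that its regressions incur no approximation error, and leave open when it converges with function approximation. We answer this question exactly. With discount factor $\gamma$ and expectile $\tau$, IQL converges to a unique fixed point for all trajectory data and all closed convex function classes if and only if
$$\gamma^2+(2\tau-1)^2<1 .$$
The same circle is a statistical boundary for every algorithm. Under realizability alone, matching the policy that IQL targets to within $\epsilon$ takes $\epsilon^{-p^*}$ samples, up to logarithmic factors. The exponent $p^*$ solves an explicit scalar equation, and it exceeds two precisely outside the circle.

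## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed record of past behavior. In large problems the value function must be approximated, and it is well known that bootstrapping with approximate values can diverge when the policy being evaluated differs from the one that collected the data [2]. Without such a mismatch, the projected Bellman operator contracts in the norm weighted by the data [17]. The function class then need not be closed under Bellman updates [19].

*In-sample* methods aim to improve on the behavior policy while evaluating only the actions that appear in the data. The best known is IQL [10], which fits the state value to a $\tau$-expectile of the action values; other losses were proposed in [6, 21]. The supporting theory concerns exact updates. The expectile Bellman operator contracts in the sup norm, and as $\tau\to1$ its fixed point tends to the best value attainable within the support of the data [10, 11]. The contraction argument for robust Markov decision processes (MDPs) of Tamar, Xu and Mannor [16] allows a projection, provided that the expectiles are exact and $\gamma\tau<1-\tau$. To our knowledge, it has remained open whether IQL is stable when both of its regressions are approximate.

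This paper settles that question, and determines what any algorithm can achieve where IQL fails. Our contributions are:

1. A necessary and sufficient condition for convergence of IQL with convex function classes, and an error bound for its limit.
2. The same threshold for the stochastic gradient version with linear features and a target network, at every ratio of learning rates.
3. An estimator that works for all $\gamma,\tau<1$ under realizability alone, and includes IQL as a special case.
4. A matching lower bound, which shows that the rate $n^{-1/2}$ is lost exactly where IQL begins to diverge.

## 2 Background

We first fix the data model, and then recall the algorithm.

### 2.1 Offline Markov Decision Processes

Consider an MDP with finite state and action sets of arbitrary size, discount factor $\gamma\in(0,1)$, and bounded random rewards with mean $r(s,a)$. The transition probabilities $P(s'|s,a)$ may sum to less than one. The remaining mass leads to a terminal state, where all value functions vanish. We write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$, and denote the value of a policy $\pi$ by $V^\pi$.

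A sample is a tuple $(s,a,R,s')$, where $(s,a)$ has law $\mu(s,a)=d(s)b(a|s)$, and $R,s'$ are the resulting reward and next state. We call $b$ the behavior policy. Expectations $\mathbb E$ and norms $\|\cdot\|_p$ refer to this law, and $\|\cdot\|=\|\cdot\|_2$. Throughout, we require that the data come from trajectories, in the following sense.

**Assumption 1.** *For every nonterminal state $s'$, $\ \sum_{s,a}\mu(s,a)P(s'|s,a)\le d(s')$.*

This holds for stationary distributions, for normalized visit counts of episodes, and for mixtures of these. It also holds for the empirical model of *any finite set of complete episodes*, since each entry into a nonterminal state is followed by an exit. We discard the states with $d(s)=0$. By Jensen's inequality and Assumption 1, for $p\ge1$,
$$\|PV\|_p^p\le \mathbb E|V(s')|^p\le\|V\|_p^p . \tag{1}$$

### 2.2 Implicit Q-Learning

Fix $\tau\in(1/2,1)$, and put $\kappa=2\tau-1$ and $w_\pm=1\pm\kappa$. The expectile loss and its derivative are
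$$\ell(u)=|\tau-\mathbf 1\{u<0\}|\,u^2,\qquad \psi(u)=u+\kappa|u|=\max_{w\in[w_-,w_+]}wu .$$
For all $u,u'$,
$$\psi(u)-\psi(u')=w\,(u-u')\quad\text{for some }w\in[w_-,w_+]. \tag{2}$$
The expectile $e(Y)$ of a random variable $Y$ is the root $c$ of $\mathbb E\psi(Y-c)=0$. Writing $\psi$ as a maximum gives the familiar representation [3]
$$e(Y)=\max_{w_-\le w\le w_+}\ \mathbb E[wY]\,/\,\mathbb E[w], \tag{3}$$
where $w$ ranges over random variables.

Let $\mathcal EQ(s)$ be the expectile of $Q(s,a)$ under $a\sim b(\cdot|s)$. The target of IQL is the solution of
$$V_\tau=\mathcal EQ_\tau,\qquad Q_\tau=r+\gamma PV_\tau .$$
Let $\mathcal B_\tau$ be the set of policies $\pi(a|s)\propto b(a|s)w(s,a)$ with $w_-\le w\le w_+$; see also [7]. By (3), the equations above are the Bellman optimality equations over $\mathcal B_\tau$. Their solution is therefore unique, and $V_\tau=\max_{\pi\in\mathcal B_\tau}V^\pi$.

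Now let $\mathcal V$ and $\mathcal Q$ be nonempty closed convex sets of state functions and state-action functions, such as the spans of given features. Let $\Pi$ be the projection onto $\mathcal Q$ in $\|\cdot\|$, and define the expectile regression
$$\mathcal RQ=\arg\min_{V\in\mathcal V}\ \mathbb E\,\ell\big(Q(s,a)-V(s)\big).$$
*Fitted IQL* is the iteration
$$Q_k=\Pi(r+\gamma PV_k),\qquad V_{k+1}=\mathcal RQ_k . \tag{4}$$
Note that $\mathcal RQ$ is in general not a projection of $\mathcal EQ$, because the asymmetric loss reweights states as well as actions.

## 3 Stability of Implicit Q-Learning

In this section we give a condition under which (4) is a contraction, and bound the error of its fixed point. We then treat stochastic gradient updates, and finally show that the condition cannot be weakened. Let $\Gamma=\sqrt{1-\kappa^2}$.

### 3.1 A Contraction Property

**Assumption 2.** *$\gamma^2+(2\tau-1)^2<1$. Equivalently, $\gamma<\Gamma$.*

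We use the technique of bounding a nonlinear Bellman operator in the norm weighted by the data, as in [18] for optimal stopping and in [16] for robust MDPs. What is needed here is a bound for the regression $\mathcal R$.

**Proposition 3.** *For all $Q_1,Q_2$, $\ \|\mathcal RQ_1-\mathcal RQ_2\|\le\Gamma^{-1}\|Q_1-Q_2\|$.*

*Proof.* For real $x,y$ and $w\in[w_-,w_+]$,
$$2w(x-y)x=\big(1-(w-1)^2\big)x^2-y^2+(wx-y)^2\ \ge\ \Gamma^2x^2-y^2 . \tag{5}$$
Let $V_i=\mathcal RQ_i$. Since $\mathcal V$ is convex, optimality gives
$$\mathbb E\big[\psi(Q_i-V_i)(V_i-V)\big]\ge0\qquad\text{for all }V\in\mathcal V. \tag{6}$$
Take $V=V_{3-i}$ and add the two inequalities. With $x=V_1-V_2$ and $y=Q_1-Q_2$, equation (2) yields $\mathbb E[w(x-y)x]\le0$ for a function $w$ with values in $[w_-,w_+]$. By (5), $\Gamma^2\|x\|^2\le\|y\|^2$. ∎

Let $\epsilon_V$ be the distance in $\|\cdot\|$ from $V_\tau$ to $\mathcal V$, and $\epsilon_Q$ the distance from $Q_\tau$ to $\mathcal Q$.

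**Theorem 4.** *Under Assumptions 1 and 2, the map $V_k\mapsto V_{k+1}$ in (4) is a contraction with modulus $\gamma/\Gamma$. The unique fixed point $(\hat V,\hat Q)$ of (4) satisfies*
$$\|\hat V-V_\tau\|\le\frac{\epsilon_V}{\Gamma\sqrt{1-\gamma^2}-\kappa\gamma}+\frac{\epsilon_Q}{\Gamma-\gamma},\qquad \|\hat Q-Q_\tau\|\le\gamma\|\hat V-V_\tau\|+\epsilon_Q .$$

*Proof.* The contraction follows from (1), Proposition 3, and the fact that $\Pi$ is nonexpansive. Let $x=\hat V-V_\tau$ and $y=\hat Q-Q_\tau$. Then
$$\|y\|\le\|\hat Q-\Pi Q_\tau\|+\epsilon_Q\le\gamma\|x\|+\epsilon_Q,$$
which is the second bound.

Let $V_\tau+\xi$ be the point of $\mathcal V$ nearest to $V_\tau$. Apply (6) to $(\hat Q,\hat V)$ at this point, and use (2) and $\mathbb E[\psi(Q_\tau-V_\tau)\mid s]=0$. We obtain $\mathbb E[w(x-y)(x-\xi)]\le0$. Since $|w-1|\le\kappa$,
$$\langle x-y,x-\xi\rangle\le\kappa\,\|x-y\|\,\|x-\xi\| . \tag{7}$$

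Assume $x\ne0$, and put $u=\gamma+\epsilon_Q/\|x\|$ and $G(u)=\Gamma\sqrt{1-u^2}-\kappa u$. We have $0<G(\gamma)\le1$, so the first bound is immediate if $u\ge\Gamma$ or $\epsilon_V\ge\|x\|$.

Otherwise, $x-y$ and $x-\xi$ are nonzero. Their angles with $x$ are at most $\arcsin u$ and $\arcsin(\epsilon_V/\|x\|)$, respectively. By (7), the angle between them is at least $\arccos\kappa=\arcsin\Gamma$. Hence
$$\frac{\epsilon_V}{\|x\|}\ge\sin(\arcsin\Gamma-\arcsin u)=G(u)\ge G(\gamma)\Big(1-\frac{u-\gamma}{\Gamma-\gamma}\Big),$$
where the last step holds because $G$ is concave and $G(\Gamma)=0$. Rearranging gives the first bound. ∎

As $\tau\to1/2$, the coefficient of $\epsilon_V$ becomes the classical factor $1/\sqrt{1-\gamma^2}$ of [18].

### 3.2 Stochastic Gradient Updates

In practice, each regression is replaced by one gradient step, and the expectile is fitted to a slowly moving copy of $Q$ [10]. Let $V=\phi^\top v$, $Q=\chi^\top q$ and $\bar Q=\chi^\top\bar q$, where $\mathbb E[\phi\phi^\top]$ and $\mathbb E[\chi\chi^\top]$ are nonsingular. At step $k$ we draw an independent sample and update, simultaneously,
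$$\begin{aligned}
v&\leftarrow v+c_1\alpha_k\,\psi\big(\bar Q(s,a)-V(s)\big)\,\phi(s),\\
q&\leftarrow q+c_2\alpha_k\,\big(R+\gamma V(s')-Q(s,a)\big)\,\chi(s,a),\\
\bar q&\leftarrow\bar q+c_3\alpha_k\,(q-\bar q).
\end{aligned} \tag{8}$$
Here $c_1,c_2,c_3>0$ are arbitrary. The deterministic steps $\alpha_k>0$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

**Theorem 5.** *Under Assumptions 1 and 2, the iterates of (8) converge almost surely to the fixed point of Theorem 4 for the two linear classes, with $\bar Q=\hat Q$.*

*Proof.* Choose $1<a_1<a_2<\Gamma^2/\gamma^2$. For $\theta=(v,q,\bar q)$, define the Euclidean norm
$$|\theta|_*^2=\frac{|v|^2}{c_1}+\frac{a_2|q|^2}{c_2}+\frac{a_1\|\chi^\top\bar q\|^2}{c_3}.$$
Let $\alpha_kF(\theta)$ be the mean increment in (8), and let $\hat\theta$ represent $(\hat V,\hat Q,\hat Q)$, so that $F(\hat\theta)=0$. Put $x=V-\hat V$, $y=Q-\hat Q$ and $\bar y=\bar Q-\hat Q$. By (1), (2) and (5),
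$$\begin{aligned}
2\langle\theta-\hat\theta,F(\theta)\rangle_*
&=2\mathbb E[w(\bar y-x)x]+2a_2\langle\gamma Px-y,y\rangle+2a_1\langle y-\bar y,\bar y\rangle\\
&\le\big(\|\bar y\|^2-\Gamma^2\|x\|^2\big)+a_2\big(\gamma^2\|x\|^2-\|y\|^2\big)+a_1\big(\|y\|^2-\|\bar y\|^2\big).
\end{aligned}$$
Each of the three squared norms has a negative total coefficient. The right side is thus at most $-\nu|\theta-\hat\theta|_*^2$ for some $\nu>0$.

The increments in (8) grow at most linearly in $\theta$. Writing $W_k=|\theta_k-\hat\theta|_*^2$, and $\mathbb E_k$ for the expectation given the past, we get for some $C$
$$\mathbb E_kW_{k+1}\le(1+C\alpha_k^2)W_k-\nu\alpha_kW_k+C\alpha_k^2 .$$
For such a recursion with $\sum\alpha_k^2<\infty$, the Robbins–Siegmund theorem [14] states that, almost surely, $W_k$ converges and $\sum\alpha_kW_k<\infty$. Since $\sum\alpha_k=\infty$, the limit is zero. ∎

### 3.3 Divergence

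We now show that Assumption 2 is necessary. All rewards in the next theorem are zero, so both function classes contain the true solution $V_\tau=Q_\tau=0$.

**Theorem 6.** *There are instances that satisfy Assumption 1 and have the following properties.*

*(a) If $\gamma\ge\Gamma$, an instance with two states and one feature per class has $V_k=(\gamma/\Gamma)^kV_0$ for every positive $V_0\in\mathcal V$. Thus (4) has a continuum of fixed points on the circle, and diverges outside it.*

*(b) If $\gamma>\Gamma$, then on the same instance (8) diverges almost surely from every positive initial point, provided that $c_i\alpha_k\le1/4$ for all $i,k$.*

*(c) If $\gamma>\Gamma$, then (4) can diverge even when $\mathcal V$ contains all functions and $\mathcal Q$ has one feature.*

*Proof.* (a) Take one action, and two states that lead deterministically to each other, with $d$ uniform. Let $\phi=(\sqrt{w_-},\sqrt{w_+})$ and $\chi=P\phi=(\sqrt{w_+},\sqrt{w_-})$. If $V_k=v\phi$ with $v>0$, then $Q_k=q\chi$ with $q=\gamma v$. The residual $q\chi-(q/\Gamma)\phi$ equals $q\kappa\,(1/\sqrt{w_+},-1/\sqrt{w_-})$. Its image under $\psi$ is $q\kappa\,(\sqrt{w_+},-\sqrt{w_-})$, which is orthogonal to $\phi$. Hence $V_{k+1}=(q/\Gamma)\phi$.

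(b) Use $\psi(u)\ge w_+u$ in the first state and $\psi(u)\ge w_-u$ in the second. The mean increment of $v$ is then at least $c_1\alpha_k(\Gamma\bar q-\Gamma^2v)$. The mean increments of $q$ and $\bar q$ are $c_2\alpha_k(\gamma v-q)$ and $c_3\alpha_k(q-\bar q)$. Since $\gamma>\Gamma$, there is $\omega>0$ with
$$(\omega+c_1\Gamma^2)(\omega+c_2)(\omega+c_3)=c_1c_2c_3\Gamma\gamma .$$
Define
$$U=v+\frac{c_1c_3\Gamma}{(\omega+c_2)(\omega+c_3)}\,q+\frac{c_1\Gamma}{\omega+c_3}\,\bar q .$$
Substitution gives $\mathbb E_kU_{k+1}\ge(1+\omega\alpha_k)U_k$.

By the bound on the steps, each update leaves every coordinate at no less than half its previous value. The iterates therefore stay positive, and $\rho_k=U_{k+1}/U_k-1$ satisfies $\rho_k\ge-1/2$ and $|\rho_k|\le C\alpha_k$. Consequently,
$$\log\frac{U_{k+1}}{U_k}\ge\rho_k-\rho_k^2\ge\omega\alpha_k+(\rho_k-\mathbb E_k\rho_k)-C^2\alpha_k^2 .$$
The middle terms sum to an $L^2$-bounded martingale, so $U_k\to\infty$ almost surely.

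(c) Take states $0,\dots,m$ and actions $a=\pm1$, which move from $i$ to $i+a$, or stay put if that is out of range. Let $b(+1|i)=1-\tau$ and $\lambda=\sqrt{\tau/(1-\tau)}$. Then $d(i)\propto\lambda^{-2i}$ is stationary.

Let $\chi(i,a)=\lambda^{i+a}$. All states contribute equally to $\|\chi\|^2$, and
$$\mathcal E\chi(i)=\lambda^i(\lambda+\lambda^{-1})/2=\lambda^i/\Gamma .$$
If $Q_k=q_k\chi$ with $q_k>0$, the next regression target is nonnegative, and equals $(\gamma/\Gamma)Q_k$ at the $m-1$ interior states. Hence $q_{k+1}\ge\frac\gamma\Gamma\cdot\frac{m-1}{m+1}\,q_k$, and the factor exceeds one for large $m$. ∎

### 3.4 Remarks on Assumption 2

Sufficient conditions of a similar kind are known for linear Q-learning [12], robust policy evaluation [16] and risk-averse temporal differences [9]. The pointwise bound on the transition kernel used in [16] permits $\kappa$ of order $1-\gamma$. The true threshold is of order $\sqrt{1-\gamma}$. At $\gamma=0.99$, the two conditions are approximately $\tau<0.5025$ and $\tau<0.5705$. The values $\tau=0.7$ and $\tau=0.9$ used in [10] lie outside the circle, so the empirical stability of IQL cannot be explained by in-sample updates alone.

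The threshold extends to other in-sample losses. Let $\ell$ be twice continuously differentiable, with $\ell'(0)=0$ and $\ell''>0$. Put $\kappa=(1-\varrho)/(1+\varrho)$, where $\varrho=\inf\ell''/\sup\ell''$. If $\gamma^2+\kappa^2<1$, then (2) holds after rescaling $\ell$. The contraction property and Theorem 5 follow as before.

Conversely, if $\gamma^2+\kappa^2>1$, choose $u_1,u_2$ such that $m_i=\ell''(u_i)$ satisfy $\gamma(m_1+m_2)>2\sqrt{m_1m_2}$. Give the two states of Theorem 6(a) rewards $u_1,u_2$, features $\sqrt{m_2},\sqrt{m_1}$, and mass $\eta$ each. Let $\mathcal Q$ be unrestricted. Put the remaining mass on a state that pays $1$, terminates, and has feature
$$-\frac{\eta\,\big(\sqrt{m_2}\,\ell'(u_1)+\sqrt{m_1}\,\ell'(u_2)\big)}{(1-2\eta)\,\ell'(1)} .$$
Then $v=0$ is a fixed point of (4). By implicit differentiation, the slope of the iteration there is
$$\frac{\gamma\sqrt{m_1m_2}\,(m_1+m_2)}{2m_1m_2+O(\eta)},$$
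which exceeds one for small $\eta$. The exponential loss of [6, 21] has $\kappa=1$. For a suitable scale of rewards, it therefore has repelling fixed points at every discount factor.

## 4 Learning at Every Expectile

In this section we ask whether another algorithm can succeed outside the circle. We show that a substitute for (5) is always available in a sufficiently high $L^p$ norm, and that the smallest usable $p$ is the exact exponent of the sample complexity.

From now on, rewards lie in $[-1,1]$, $H=1/(1-\gamma)$, and the learner receives $n$ independent samples. We measure a policy by
$$\operatorname{Reg}(\pi)=\mathbb E\big[V_\tau(s)-V^\pi(s)\big].$$
Known guarantees for learning the optimal value function under realizability alone bound $P(s'|s,a)/d(s')$ uniformly [20], and weaker coverage conditions are subject to strong lower bounds [5, 8]. We use only Assumption 1.

### 4.1 The Critical Exponent

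For $p\ge2$, let $p'=p/(p-1)$, $j(x)=|x|^{p-2}x$, and $g(z)=pz-(p-1)z^{p'}$. Define
$$t_p=\left(\frac{2\kappa p'}{w_+^{p'}-w_-^{p'}}\right)^{p-1},\qquad \Gamma_p=g(t_pw_+)^{1/p}. \tag{9}$$
In particular, $t_2=1$ and $\Gamma_2=\Gamma$. The number $1/\Gamma_p$ is Specht's constant for ratios of power means [15], which reduces to Kantorovich's when $p=2$. We need the following pointwise form.

**Proposition 7.** *(a) For all real $x,y$ and all $w\in[w_-,w_+]$,*
$$p\,t_p\,w\,(x-y)\,j(x)\ \ge\ \Gamma_p^p|x|^p-|y|^p . \tag{10}$$

*(b) Every $Y$ with $e(Y)=1$ has $\|Y\|_p\ge\Gamma_p$. Equality holds for a variable $Y_p$ that takes two values $0<y_-<1<y_+$.*

*(c) The function $p\mapsto\Gamma_p$ is continuous, and on compact intervals its difference quotients are bounded below by a positive constant. Moreover, $w_-/w_+\le\Gamma_p^p<1$ and $t_p<1/w_-$.*

*Proof.* (a) The function $g$ is strictly concave, with $g(0)=0$ and maximum $g(1)=1$. The choice of $t_p$ makes $g(t_pw_-)=g(t_pw_+)$. Hence $t_pw_-<1<t_pw_+$ and $0<\Gamma_p<1$, and $g(t_pw)\ge\Gamma_p^p$ on $[w_-,w_+]$. Young's inequality gives
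$$p\,t_pw\,y\,j(x)\le|y|^p+(p-1)(t_pw)^{p'}|x|^p .$$
So the left side of (10) is at least $g(t_pw)|x|^p-|y|^p$.

(b) Setting $x=1$ in (10) gives $p\,t_p\,\psi(y-1)\le|y|^p-\Gamma_p^p$. Taking expectations proves the bound. Equality holds at $y_\pm=(t_pw_\pm)^{p'-1}$. Let $Y_p$ take these values with the probabilities $b_\pm$ determined by
$$b_+w_+(y_+-1)=b_-w_-(1-y_-). \tag{11}$$
Then $e(Y_p)=1$ and $\|Y_p\|_p=\Gamma_p$.

(c) Continuity is clear from (9). For $u<p$, part (b) gives $\Gamma_p-\Gamma_u\ge\|Y_p\|_p-\|Y_p\|_u$. Since $Y_p$ is positive and nonconstant, $\partial_u\|Y_p\|_u$ is positive. It is also continuous in $(u,p)$, which bounds the difference quotients. Finally, (3) and Jensen's inequality give $1=e(Y_p)^p\le(w_+/w_-)\,\mathbb EY_p^p$. ∎

Thus $\Gamma_p$ increases strictly from $\Gamma$ to $1$. We define the *critical exponent*
$$p^*=\min\{p\ge2:\ \Gamma_p\ge\gamma\}.$$
It equals $2$ inside and on the circle. Outside, it is the unique root of $\Gamma_p=\gamma$.

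Errors in an $L^p$ norm with $\Gamma_p>\gamma$ control the regret, with no concentrability coefficient of the kind used in [13]. Write $\pi Q(s)=\sum_a\pi(a|s)Q(s,a)$. Given $Q$, let $\pi_Q\in\mathcal B_\tau$ be the policy that reweights $b$ by $w_+$ where $Q>\mathcal EQ$, and by $w_-$ elsewhere. By (3), it maximizes $\pi Q$ over $\mathcal B_\tau$ at every state.

**Proposition 8.** *If $\Gamma_p>\gamma$, then $\operatorname{Reg}(\pi_Q)\le2\|Q-Q_\tau\|_p/(\Gamma_p-\gamma)$.*

*Proof.* Let $\pi\in\mathcal B_\tau$ and let $y$ be a state-action function. By (3), $\pi|y|\le\mathcal E|y|$. Expectiles are positively homogeneous, so Proposition 7(b), applied at each state, gives $\|\pi|y|\|_p\le\|y\|_p/\Gamma_p$.

Now take $y=Q-Q_\tau$, $\pi^*=\pi_{Q_\tau}$ and $x=V_\tau-V^{\pi_Q}$. Since $\pi_QQ\ge\pi^*Q$,
$$0\le x=(\pi^*-\pi_Q)Q_\tau+\gamma\,\pi_QPx\le\pi^*|y|+\pi_Q|y|+\gamma\,\pi_QPx .$$
Taking norms and using (1) yields $\Gamma_p\|x\|_p\le2\|y\|_p+\gamma\|x\|_p$. Finally, $\mathbb Ex\le\|x\|_p$. ∎

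With $p=2$, this also turns Theorem 4 into a guarantee for a policy.

### 4.2 A Minimax Estimator

Fix $p\ge2$ such that $\beta=\gamma/\Gamma_p<1$, and put $\Delta=1-\beta$. For pairs $f=(V_f,Q_f)$ and $h=(V_h,Q_h)$, define the following functions of a sample:
$$A_f=-\psi\big(Q_f(s,a)-V_f(s)\big),\qquad B_f=Q_f(s,a)-R-\gamma V_f(s'),$$
$$M_{f,h}=p\,t_p\,A_f\,j\big(V_h(s)\big)+p\,B_f\,j\big(Q_h(s,a)\big),\qquad D_h=\Gamma_p^p|V_h(s)|^p+|Q_h(s,a)|^p .$$
Thus $M_{f,h}$ tests the two residuals of $f$ in the direction $h$. We measure pairs in the norm $[h]=(\mathbb ED_h)^{1/p}$. The true pair $f_\tau=(V_\tau,Q_\tau)$ satisfies $\mathbb EM_{f_\tau,h}=0$ for every $h$.

**Proposition 9.** *For all pairs $f,f'$, with $h=f-f'$, we have $\ \mathbb EM_{f,h}-\mathbb EM_{f',h}\ge\Delta\,[h]^p$.*

*Proof.* Let $x=V_h(s)$, $x'=V_h(s')$ and $y=Q_h(s,a)$. By (2), $A_f-A_{f'}=w(x-y)$, so (10) applies to the first term. For the second, Young's inequality gives
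$$p(y-\gamma x')j(y)\ge p|y|^p-\beta\big(\Gamma_p^p|x'|^p+(p-1)|y|^p\big).$$
Adding the two bounds,
$$M_{f,h}-M_{f',h}\ge\Gamma_p^p\big(|x|^p-\beta|x'|^p\big)+(p-1)\Delta|y|^p .$$
Take expectations and use (1). ∎

Let $\mathcal F$ be a closed set of pairs with values in $[-H,H]$, not necessarily convex. Let $\mathbb E_n$ denote the sample average. Our estimator is
$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{f'\in\mathcal F}\ \mathbb E_nZ_{f,f'},\qquad Z_{f,f'}=M_{f,f-f'}-\tfrac\Delta2D_{f-f'} . \tag{12}$$
Testing each candidate against its rivals is the principle of the tournament in [20], and penalized minimax criteria appear in [1, 4]. The particular choice here is the test function $j$, with its exponent matched to $(\gamma,\tau)$.

For $p=2$ and convex $\mathcal F=\mathcal V\times\mathcal Q$, *every fixed point $f$ of IQL on the sample solves (12)*. Indeed, the optimality conditions of its two regressions give $\mathbb E_nM_{f,f-f'}\le0$ for all $f'$. Its inner maximum is therefore zero, which is the least possible value because $Z_{f,f}=0$.

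Let $\mathcal N$ be the size of an $H/n$-net of $\mathcal F$ in the sup norm. Thus $\mathcal N\le|\mathcal F|$ for a finite class, and $\log\mathcal N=O(k\log n)$ for $k$ linear features. Put
$$L=\log\frac{4\mathcal N}\delta,\qquad K=\frac{p}{(1-\kappa)^2\Delta},\qquad\zeta=\min_{f\in\mathcal F}[f-f_\tau].$$

**Theorem 10.** *Under Assumption 1, there is an absolute constant $C$ such that, with probability at least $1-\delta$, every solution of (12) satisfies*
$$[\hat f-f_\tau]\le C\Big(K\zeta+H\,(K^2L/n)^{1/p}\Big).$$

*Proof.* Let $f^\circ$ attain $\zeta$, and write $u_f=[f-f^\circ]$ and $c=K\Delta$. Proposition 7(c) gives $p\,t_p\Gamma_p^{-p}\le2c$. Below, $C$ denotes absolute constants.

We first bound the means. By (1) and (2),
$$\|A_{f^\circ}-A_{f_\tau}\|_p\le4\zeta/\Gamma_p,\qquad\|B_{f^\circ}-B_{f_\tau}\|_p\le2\zeta .$$
Since $\mathbb EM_{f_\tau,h}=0$, Hölder's inequality yields
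$$|\mathbb EM_{f^\circ,h}|\le10c\,\zeta\,[h]^{p-1}\le\tfrac\Delta8[h]^p+\eta_1,\qquad\eta_1=\tfrac\Delta8(80K\zeta)^p .$$
The last step follows by considering whether $[h]\ge80K\zeta$. Together with Proposition 9, this gives for every $f$
$$\mathbb EZ_{f^\circ,f}\le-\tfrac{3\Delta}8u_f^p+\eta_1,\qquad\mathbb EZ_{f,f^\circ}\ge\tfrac{3\Delta}8u_f^p-\eta_1 . \tag{13}$$

We next bound the fluctuations. On $\mathcal F$ we have $|A_f|\le4H$, $|B_f|\le2H$ and $D_{f-f'}\le(3H)^p$. It follows that $|Z_{f,f'}|\le11cH\,D_{f-f'}^{1-1/p}$. Since $p\ge2$, each $Z\in\{Z_{f^\circ,f},Z_{f,f^\circ}\}$ satisfies
$$|Z|\le4c(3H)^p,\qquad\mathbb EZ^2\le16c^2(3H)^pu_f^p .$$
Apply Bernstein's inequality and a union bound. With probability at least $1-\delta$, for all $f$ in the net and both choices of $Z$,
$$|\mathbb E_nZ-\mathbb EZ|\le\sqrt{\frac{2L\,\mathbb EZ^2}{n}}+\frac{Cc(3H)^pL}{n}\le\frac\Delta8u_f^p+\eta_2,\qquad\eta_2=\frac{Cc^2(3H)^pL}{\Delta n}. \tag{14}$$
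On $[-2H,2H]$, the function $j$ has Lipschitz constant $(p-1)(2H)^{p-2}$. Moving $f$ by $H/n$ in the sup norm therefore changes $Z$ and $u_f^p$ by at most $Cc^2(3H)^p/n$. After enlarging $C$, the final bound in (14) holds on all of $\mathcal F$.

Combining (13), (14) and the definition of $\hat f$,
$$\tfrac\Delta4u_{\hat f}^p-\eta_1-\eta_2\le\mathbb E_nZ_{\hat f,f^\circ}\le\max_{f\in\mathcal F}\mathbb E_nZ_{f^\circ,f}\le\eta_1+\eta_2 .$$
Hence $u_{\hat f}^p\le(80K\zeta)^p+CK^2(3H)^pL/n$. Take $p$-th roots and add $\zeta$. ∎

**Corollary 11.** *Suppose that $f_\tau\in\mathcal F$ and $n\ge3$. For a suitable $p$, the policy $\hat\pi=\pi_{Q_{\hat f}}$ satisfies, with probability at least $1-\delta$,*
$$\operatorname{Reg}(\hat\pi)\le C_{\gamma,\tau}\,(\log n)^2\,(L/n)^{1/p^*} .$$
*Under Assumption 2 the factor $(\log n)^2$ can be dropped, and for convex $\mathcal F=\mathcal V\times\mathcal Q$ the bound holds for every fixed point of IQL on the sample.*

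*Proof.* Combine Theorem 10 with Proposition 8. Under Assumption 2, take $p=2$. Otherwise $\Gamma_{p^*}=\gamma$, and we take $p=p^*+1/\log n$. By Proposition 7(c), both $K$ and $1/(\Gamma_p-\gamma)$ are $O(\log n)$. Also $K^{2/p}\le K$ and $(L/n)^{1/p}\le2(L/n)^{1/p^*}$. ∎

### 4.3 A Matching Lower Bound

We now show that the exponent cannot be improved. The learner may know $P$, $b$ and $d$, and may return a policy outside $\mathcal B_\tau$.

**Theorem 12.** *For all $\gamma\in(0,1)$ and $\tau\in(1/2,1)$ there is $c>0$ with the following property. For every large $n$ there are two MDPs that satisfy Assumption 1, have two actions, and differ only in the sign of their rewards, such that every learner, on at least one of them, has*
$$\Pr\big(\operatorname{Reg}(\hat\pi)\ge c\,n^{-1/p^*}\big)\ge1/4 .$$

*Proof.* Mark the two MDPs by $+$ and $-$. The values of any policy in them are opposite. Its two regrets therefore sum to
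$$S=\mathbb EV_\tau^++\mathbb EV_\tau^- .$$
Suppose the two laws of the data are within $1/2$ in total variation. Then in one of the MDPs the regret is at least $S/2$ with probability at least $1/4$. It remains to arrange this with $S$ of order $n^{-1/p^*}$.

If $p^*=2$, take one state and two equally likely actions, both of which terminate. The rewards are $\pm1$, with means $(\epsilon,-\epsilon)$ in one MDP and $(-\epsilon,\epsilon)$ in the other, where $\epsilon=(6n)^{-1/2}$. Then $S=2\kappa\epsilon$. The Kullback–Leibler divergence between the data laws is at most $3n\epsilon^2=1/2$, and Pinsker's inequality completes this case.

Now let $p=p^*>2$, so that $\Gamma_p=\gamma$. Take $y_\pm$ and $b_\pm$ from Proposition 7(b). The actions are $\pm$, and the behavior policy plays them with probabilities $b_\pm$ everywhere. Put $\lambda_\pm=y_\pm/\gamma$. Then
$$\sum_ab_a\lambda_a^p=1,\qquad\bar\lambda:=\sum_ab_a\lambda_a<1,$$
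where the second relation follows from the first by strict convexity.

A state is a sequence of actions $(a_1,\dots,a_k)$, with weight $X_k=\prod_i\lambda_{a_i}$. Episodes start at the empty sequence. Let $\Lambda=(2n)^{1/p}$, and call a state a *goal* if $X_k\ge\Lambda$. The dynamics are as follows.

- At a goal, each action pays $+1$ in one MDP and $-1$ in the other, and the episode ends.
- Elsewhere, the reward is zero and the action is appended. If the new sequence, of length $k$, has $\gamma^kX_k<1/2$, the episode ends instead.

Every non-goal state has $\gamma^k>1/(2\Lambda)$, so there are finitely many states.

Let $d$ be the normalized expected visit counts under $b$. Every state has $X_k\ge1/2$, so by Markov's inequality the expected length of an episode is at most $\sum_k2\bar\lambda^k$. Moreover, $X_k^p$ is a nonnegative martingale under $b$, so a goal is reached with probability at most $\Lambda^{-p}$. Hence
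$$d(\emptyset)\ge\frac{1-\bar\lambda}2,\qquad d(\text{goals})\le\frac1{2n}. \tag{15}$$
With probability at least $1/2$, no sample starts at a goal. This gives the required bound on the total variation.

Consider the policy $\pi(\pm)\propto b_\pm w_\pm$, which lies in $\mathcal B_\tau$. By (11), $\gamma^kX_k$ is a martingale under $\pi$. Stop it when a goal is reached or the episode ends. At a goal, $X_k\le\lambda_+\Lambda$. In the $+$ MDP, optional stopping therefore gives
$$1\le\tfrac12+\lambda_+\Lambda\,V^\pi(\emptyset).$$
All values in this MDP are nonnegative, so by (15),
$$\mathbb EV_\tau^+\ge\frac{1-\bar\lambda}{4\lambda_+\Lambda}.$$

In the $-$ MDP, we have $V_\tau^-\ge V^b$. By Assumption 1, the behavior policy started from $d$ is at a goal with probability at most $1/(2n)$ at each step. Thus $\mathbb EV_\tau^-\ge-H/(2n)$, and
$$S\ge\frac{1-\bar\lambda}{4\lambda_+}\,(2n)^{-1/p}-\frac H{2n}.$$
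The first term dominates for large $n$. ∎

The two true pairs form a realizable class of size two. Corollary 11 and Theorem 12 therefore combine as follows.

**Corollary 13.** *Fix $\gamma$, $\tau$, a class size $|\mathcal F|\ge2$, and a failure probability $\delta<1/4$. Under Assumption 1 and realizability, with $b$ known, the minimax number of samples needed for regret at most $\epsilon$ is $\epsilon^{-p^*}$, up to constants and powers of $\log(1/\epsilon)$. The exponent equals two if and only if $\gamma^2+(2\tau-1)^2\le1$.*

At $\gamma=0.99$, formula (9) gives $p^*\approx9.8$ for $\tau=0.7$, and $p^*\approx57$ for $\tau=0.9$.

## 5 Conclusion

We have determined when in-sample expectile updates are stable under convex function approximation. Inside the circle $\gamma^2+(2\tau-1)^2=1$, IQL converges without any closure condition on its function classes, and under realizability it attains the rate $n^{-1/2}$. Outside, it can diverge, and no algorithm attains that rate. Realizability still suffices there, at the optimal exponent $p^*$.

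These are worst-case results. The convergence theorems do not cover nonconvex classes such as neural networks, and the policy guarantees use exact reweighting of the behavior policy. We do not know whether (12) can be computed efficiently for large classes when $p>2$.
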